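# An Error Bound Suffices for Safe Control of Fully Actuated Second-Order Systems with Smooth Moving Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot among moving obstacles must meet many safety constraints at once, with limited actuation and no knowledge of the future. We consider a fully actuated second-order system and any family of time-varying position constraints with uniformly bounded rates of change and second derivatives. The allowed set may be nonconvex, and its passages may narrow to zero width. Under a linear error bound, we construct a safe set that retains every allowed position, and a switching feedback that keeps it invariant using present data alone. The input bound is explicit, polynomial in the dimension, and independent of the number of constraints and the clearance between them. A continuous feedback attains any positive tolerance with no larger input. When the admissible robot-environment configurations form a set of positive reach, it follows that kinematic safety, meaning Lipschitz dependence of the free positions on the environment, implies safety with bounded acceleration. We also show that polynomial growth in the dimension is unavoidable without preview, and that no analogous bound exists for third-order systems.

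## I. Introduction

Safety is easiest to assess at the kinematic level, where one asks whether the robot can answer each displacement of the obstacles with a comparable displacement of its own. A real robot has inertia and must brake in advance. A control barrier function (CBF) based on braking distance handles one constraint, but several such functions may demand opposite accelerations. The difficulty is greatest when curved obstacles close in from several sides. In this work, we show that for smooth constraints a kinematic condition rules out all such conflicts, given an actuator of explicit size.

*Literature review:* Our starting point is the work of Alyaseen, Atanasov, and Cortés [1]. They lift a static union of polytopes to a control-invariant set without losing any position, and they leave time-varying and nonlinear specifications open. Related constructions treat boxes [2] and finite unions of balls [3]. For moving constraints, there are braking barriers [4], time-dependent shifts of a given CBF [5], and feasibility results for a scalar system between two bounds [6]. Backstepping [7] also passes from first to second order, but it needs a smooth safe velocity field, whose derivatives enter the input.

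Compatibility of several CBFs can be checked on a grid [8] or monitored online [9]. Filters with infinitely many constraints are studied in [10]. The closest technique to ours is that of Breeden and Panagou [11]. They show that CBFs whose input gradients have pairwise nonnegative inner products are compatible, at a cost of the square root of the input dimension. That angle condition is a hypothesis in [11]. Here we derive an approximate version of it for the constraints that are critical at a given state.

Outside control theory, the first-order problem is Moreau's sweeping process [12]. Our argument also draws on the classical observation that a nonnegative function with bounded second derivative must approach zero slowly. Krylov [13] exploits this for smooth maps into a fixed polytope.

*Statement of Contributions:* We consider¹ fully actuated systems with $n$ degrees of freedom and moving constraints that are uniformly smooth and satisfy an error bound. We construct a safe set that loses no position and a bounded feedback that needs no preview (Theorems III.4 and III.5). We assume neither convexity nor strict feasibility. For configuration sets of positive reach, we deduce that kinematic safety implies dynamic safety. The converse holds for safety from all rest configurations if the environment ranges over a convex set (Theorem IV.1). We then exhibit environments that need acceleration at most $2$ with preview and at least $n^{1/6}/16$ without it (Theorem IV.2). Finally, we apply the results to robots among moving obstacles.

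¹ Norms are Euclidean and $r_+=\max\{r,0\}$. For a function $h(t,q)$, $\nabla h$ is the gradient in $q$ and $Dh$ is the derivative in $(t,q)$. The distance to the empty set is $+\infty$, and $d_{\rm H}$ is the Hausdorff distance.

## II. Problem Statement

Consider $\dot q=v$, $\dot v=f(q,v)+G(q)\tau$, where $q,v\in\mathbb R^n$ and $G$ has a right inverse $G^\dagger$. This includes fully actuated Euler-Lagrange systems. The choice $\tau=G^\dagger(u-f)$ gives
$$\dot q=v,\qquad \dot v=u. \tag{1}$$
If $\|G^\dagger\|\le k_G$ and $\|f\|\le k_f$ on the safe set, then $\|\tau\|\le k_G(\|u\|+k_f)$. We therefore work with (1) and bound both $u$ and $v$.

Let $h_i:[0,\infty)\times\mathbb R^n\to\mathbb R$, $i\in\mathcal I$, be continuously differentiable. The nonempty index set $\mathcal I$ may be infinite. The constraint violation and the allowed set are
$$p(t,q)=\sup_{i\in\mathcal I}\,(-h_i(t,q))_+,\qquad \mathcal C(t)=\{q\mid p(t,q)=0\}.$$

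**Assumption 1** *(Uniform Smoothness).* The values $h_i(0,0)$ and $\nabla h_i(0,0)$ are bounded in $i$. There are $V>0$ and $w,L\ge0$ such that every $h=h_i$ satisfies $|\partial_th|\le V$ and
$$|h(t+s,q+\xi)-h(t,q)-Dh(t,q)(s,\xi)|\le\tfrac12\big(ws^2+L\|\xi\|^2\big) \tag{2}$$
throughout its domain. •

The constants $V$, $w$, and $L$ measure the speed, acceleration, and curvature of the constraints. Write $|(s,\xi)|_*^2=ws^2+L\|\xi\|^2$. Mollifying $h$ and polarizing its Hessian, we obtain from (2) the usual Lipschitz estimate
$$|(Dh(z)-Dh(z'))\zeta|\le|z-z'|_*\,|\zeta|_*. \tag{3}$$

**Assumption 2** *(Error Bound).* There are $H>0$ and $\bar p\in(0,\infty]$ such that
$$\operatorname{dist}(q,\mathcal C(t))\le H\,p(t,q)\quad\text{whenever }p(t,q)\le\bar p.\quad\bullet$$

This says that a small intrusion can be undone by a proportionally small displacement. For a nonempty polyhedron it is Hoffman's inequality [14]. It does not require an interior point, or a direction along which all active constraints increase.

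The *present data* at $(t,q,v)$ are $v$ and the triples $(h_i,\partial_th_i,\nabla h_i)$ evaluated at $(t,q)$. They include neither the accelerations of the constraints nor their future values.

**Problem 1.** Under Assumptions 1 and 2, construct a set $\mathcal C^s$ of states $x=(t,q,v)$ such that:

1. $q\in\mathcal C(t)$ whenever $(t,q,v)\in\mathcal C^s$;
2. for every $t$ and $q\in\mathcal C(t)$, some $v$ gives $(t,q,v)\in\mathcal C^s$;
3. $\mathcal C^s$ is invariant under a bounded feedback.

Both the set and the feedback must be determined by the present data.

## III. Construction of a Control-Invariant Set

Fix the constants
$$\nu=2(n+1),\qquad \kappa=3\nu H,\qquad \bar v=2\kappa V,$$
and any $W>0$ with
$$W\ge\max\{4w+32L\bar v^2,\ 6V^2/\bar p\}. \tag{4}$$
Put $\bar\delta=2V^2/W$. Choose a tolerance $\delta\in[0,\bar\delta]$ and let $\epsilon=\sqrt{W\delta/2}\le V$. Problem 1 will be solved with $\delta=\epsilon=0$.

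**Definition of functions:** Let $\mathcal H$ be the closed convex hull of $\{h_i\}$ under locally uniform convergence of functions and their first derivatives. It is compact by (3) and the Arzelà-Ascoli theorem. Its members satisfy Assumption 1, and replacing $\{h_i\}$ by $\mathcal H$ does not change $p$.

For $h\in\mathcal H$ and a state $x$, define
$$\dot h=\partial_th+\nabla h^\top v,\qquad M_h=W(1+\kappa\|\nabla h\|),$$
$$b_h(s)=h+s(\dot h-\epsilon)+\tfrac12M_hs^2 .$$
The minimum of $b_h$ over $s\ge0$ is attained at the *braking time* $s_h=(\epsilon-\dot h)_+/M_h$. Set
$$B_h=b_h(s_h)=h-\frac{(\epsilon-\dot h)_+^2}{2M_h},\qquad B=\min_{h\in\mathcal H}B_h .$$
The function $B$ is locally Lipschitz. It depends only on $v$ and the closed convex hull of the present triples.

**Definition of sets:** Let
$$\mathcal C^s_\delta=\{x\mid B(x)\ge-\delta,\ \|v\|\le\bar v\}.$$
Since $B_h\le h$, we have $p\le\delta$ on $\mathcal C^s_\delta$.

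Each $B_h$ is a braking barrier of the familiar kind [4]. We impose one for every convex combination of constraints, and give it a braking rate with two parts. The part $\kappa W\|\nabla h\|$ represents braking by the robot. The part $W$ represents braking by the environment, which must slow down before it closes a passage.

If $\|v\|\le\bar v$, then $\epsilon-\dot h\le2V(1+\kappa\|\nabla h\|)$. Hence, for all $h\in\mathcal H$,
$$s_h\le2V/W,\qquad\text{that is,}\qquad\kappa Ws_h\le\bar v. \tag{5}$$

Call $h$ a *minimizer* at $x$ if $B_h(x)=B(x)$, and *critical* if in addition $s_h>0$. The next lemma is the central step. It shows that the demands of critical constraints cannot cancel each other.

**Lemma III.1** *(Compatibility).* Let Assumptions 1 and 2 hold. Suppose $\|v\|\le\bar v$ and $B(x)=-\beta$, with $\beta>0$ and $\delta\le\beta\le\bar\delta$.

(a) Every critical $h$ satisfies $\|\nabla h\|\ge1/(3H)$.

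(b) Let $\mathcal E(x)$ consist of the vectors $e_h=\nabla h/\|\nabla h\|$ for critical $h$, together with $-v/\bar v$ if $\|v\|=\bar v$. Every $y$ in the closed convex hull of $\mathcal E(x)$ satisfies $\|y\|^2\ge1/\nu$. •

*Proof.* (a) Let $g$ be critical. Put $s=s_g$ and $R=\beta-\epsilon s+Ws^2/2$. Since $\epsilon^2\le W\beta/2$, we have $\epsilon s\le\beta/2+Ws^2/4$. With (5), this gives
$$0<\frac\beta2+\frac{Ws^2}4\le R\le\beta+\frac{Ws^2}2\le\frac{4V^2}W. \tag{6}$$
Let $\ell_h(\xi)=h+s\,\partial_th+\nabla h^\top\xi$ be the linear prediction of $h(t+s,q+\xi)$. Let $\mathbb B$ be the closed ball with center $sv$ and radius $\kappa Ws^2/2$. For every $h\in\mathcal H$,
$$\max_{\xi\in\mathbb B}\ell_h(\xi)+R=b_h(s)+\beta\ge0, \tag{7}$$
with equality for $h=g$.

The triples of $\mathcal H$ at $(t,q)$ form a compact convex set, and $\ell_h(\xi)$ is affine in the triple and in $\xi$ separately. The minimax theorem thus gives one point $\xi^*\in\mathbb B$ with
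$$\ell_h(\xi^*)\ge-R\quad\text{for all }h\in\mathcal H. \tag{8}$$
By the equality case of (7), $\ell_g(\xi^*)=-R$ and $\xi^*$ maximizes $\ell_g$ over $\mathbb B$.

We next bound the prediction error for $\|\xi-\xi^*\|\le2HR$. By (5) and (6),
$$\|\xi\|\le\tfrac32\bar vs+2H\beta+HWs^2\le2\bar vs+2H\beta .$$
By (2), (4), and (6), it follows that
$$|h(t+s,q+\xi)-\ell_h(\xi)|\le\frac{w+8L\bar v^2}2s^2+4LH^2\beta^2\le\frac{Ws^2}8+\frac\beta4\le\frac R2. \tag{9}$$
Here we used $16LH^2\beta\le32LH^2V^2/W\le1$.

From (8) and (9), $p(t+s,q+\xi^*)\le3R/2\le\bar p$. Assumption 2 provides $\xi'$ with $q+\xi'\in\mathcal C(t+s)$ and $\|\xi'-\xi^*\|\le3HR/2$. Since $g(t+s,q+\xi')\ge0$, (9) gives $\ell_g(\xi')\ge-R/2$. Therefore
$$\frac R2\le\nabla g^\top(\xi'-\xi^*)\le\frac{3HR}2\|\nabla g\|,$$
which proves (a). It also identifies the maximizer as $\xi^*=sv+\frac12\kappa Ws^2e_g$.

(b) Let $h$ and $g$ be critical, labeled so that $s_h\le s_g=s$. Then
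$$b_h(s)+\beta=\tfrac12M_h(s-s_h)^2\le\tfrac12M_hs^2 .$$
Using (7), (8), and the formula for $\xi^*$,
$$0\le\ell_h(\xi^*)+R=b_h(s)+\beta-\frac{\kappa Ws^2}2\big(\|\nabla h\|-\nabla h^\top e_g\big)\le\frac{Ws^2}2\big(1+\kappa\nabla h^\top e_g\big).$$
By (a), $e_h^\top e_g\ge-1/(\kappa\|\nabla h\|)\ge-1/\nu$.

A critical $h$ also has $\dot h<\epsilon\le V$, so $\nabla h^\top v<2V$. This gives $e_h^\top(-v/\bar v)\ge-1/(\kappa\|\nabla h\|)\ge-1/\nu$. Thus any two elements of $\mathcal E(x)$ have inner product at least $-1/\nu$.

By Carathéodory's theorem, a point $y$ of the convex hull is a combination of at most $n+1$ elements, with weights $\mu_j$. Then
$$\|y\|^2\ge\sum_j\mu_j^2-\frac1\nu\ge\frac1{n+1}-\frac1\nu=\frac1\nu .$$
The bound extends to the closure. ∎

When $\mathcal E(x)\ne\emptyset$, let $y(x)$ be the point of least norm in its closed convex hull. Then
$$e^\top y(x)\ge\|y(x)\|^2\ge1/\nu\quad\text{for all }e\in\mathcal E(x). \tag{10}$$

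The following result gives requirement 2 of Problem 1. It also compares our set with what a weaker actuator could achieve if it knew the future.

**Lemma III.2** *(All Positions Are Retained).* Let Assumptions 1 and 2 hold.

(a) For every $q\in\mathcal C(t)$, there is $v$ with $(t,q,v)\in\mathcal C^s_\delta$.

(b) Suppose $\|v\|\le\bar v$ and some trajectory from $(t,q,v)$ with $\|u\|\le\kappa W$ satisfies the constraints on $[t,t+2V/W]$. Then $(t,q,v)\in\mathcal C^s_0$. •

*Proof.* (a) Let $v$ maximize $B(t,q,\cdot)$ over $\|v\|\le\bar v$, and suppose the maximum is $-\beta<-\delta$. At zero velocity, $B\ge-(2V)^2/(2W)=-\bar\delta$, so $\beta\le\bar\delta$. All $h\in\mathcal H$ are nonnegative at $(t,q)$, so every minimizer is critical.

The gradient $\nabla_vB_h=s_h\nabla h$ is jointly continuous in $(h,v)$, and $\mathcal H$ is compact. By Danskin's formula, the derivative of $B$ in the velocity direction $y(x)$ is the minimum of $s_h\nabla h^\top y(x)$ over the minimizers. This is positive by (10). If $\|v\|=\bar v$, then (10) also gives $v^\top y(x)<0$. A small step along $y(x)$ therefore stays in the ball and increases $B$, a contradiction.

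(b) Take $\epsilon=0$, $h\in\mathcal H$, $s=s_h$, and $\xi=q(t+s)-q$. Then $\|\xi-sv\|\le\kappa Ws^2/2$, and $\|\xi\|\le\frac32\bar vs$ by (5). From (2) and (4),
$$0\le h(t+s,q+\xi)\le h+s\dot h+\tfrac12\kappa W\|\nabla h\|s^2+\tfrac12Ws^2=B_h .\qquad∎$$

To address invariance, define
$$\Phi_h(x,u)=\dot h+s_h(\nabla h^\top u-W).$$
For a critical $h$, we have $\dot h=\epsilon-M_hs_h$. In the setting of Lemma III.1, part (a) and $\nu\ge4$ give $2W\le\frac12\kappa W\|\nabla h\|$. Consequently,
$$\Phi_h(x,u)\ge\epsilon+s_h\|\nabla h\|\big(e_h^\top u-\tfrac32\kappa W\big). \tag{11}$$

**Lemma III.3** *(Rate of Change of the Barrier).* Under Assumption 1, consider a trajectory of (1) with bounded input and $\|v\|\le\bar v$. For almost every $t$, every minimizer $h$ satisfies $\dot B\ge\Phi_h(x,u)$. •

*Proof.* Fix $t>0$ at which $B$ is differentiable along the trajectory and $\dot v=u$. Fix a minimizer $h$ and freeze $s=s_h$. As a function of time, $b_h(s)$ lies above $B$ and touches it at $t$. Hence $\dot B(t)$ is at least the lower left derivative of $b_h(s)$ at $t$.

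Let $w_0=w+L\bar v^2\le W/4$. By (3), the lower left derivative of $\dot h$ is at least $\nabla h^\top u-w_0$. Also by (3), $\nabla h$ is $\sqrt{Lw_0}$-Lipschitz along the trajectory. Using (5) and $\bar v\sqrt{Lw_0}\le w_0$,
$$\dot B\ge\dot h+s(\nabla h^\top u-w_0)-\tfrac12s^2\kappa W\sqrt{Lw_0}\ge\dot h+s\big(\nabla h^\top u-\tfrac32w_0\big)\ge\Phi_h .\qquad∎$$

Now set
$$A=2\nu\kappa W=24(n+1)^2HW. \tag{12}$$
Given any nominal feedback with $\|u_{\rm nom}\|\le A$, define
$$u^s(x)=\begin{cases}-Av/\|v\|,&\text{if }\|v\|\ge\bar v,\\ A\nabla h/\|\nabla h\|,&\text{if }\|v\|<\bar v,\ B<0,\text{ and some critical }h\text{ has }\nabla h\ne0,\\ u_{\rm nom}(x),&\text{otherwise.}\end{cases}$$
Any such $h$ may be chosen in the second case.

Since $u^s$ is discontinuous, we use Krasovskii solutions: for almost every $t$, $\dot v$ lies in the convex hull of the limits of $u^s(x_k)$ over sequences $x_k\to x$. These include all Filippov solutions. They exist for all future time because $u^s$ is bounded [15, Ch. 2].

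**Theorem III.4** *(Exact Safety Without Preview).* Let Assumptions 1 and 2 hold and take $\delta=0$. Every Krasovskii solution under $u^s$ that starts in $\mathcal C^s_0$ remains there. Thus $\mathcal C^s_0$ solves Problem 1, with
$$\|u\|\le24(n+1)^2HW,\qquad\|v\|\le12(n+1)HV.\quad\bullet$$

*Proof.* The speed decreases wherever it exceeds $\bar v$, so $\|v\|\le\bar v$ throughout. Since $B$ is absolutely continuous along the solution, it suffices to show that $\dot B\ge0$ at almost every time when $-\bar\delta<B<0$.

If some minimizer has $s_h=0$, then $\Phi_h=\dot h\ge0$, and Lemma III.3 applies.

Otherwise all minimizers at $x$ are critical, and $\mathcal E(x)$ is compact. By compactness of $\mathcal H$, minimizers at states converging to $x$ accumulate only at minimizers at $x$. Near $x$, they are therefore critical and have nonzero gradients, so the nominal feedback is not used. All limits of $u^s$ at $x$ then lie in $A\mathcal E(x)$. Hence $u=A\sum_j\mu_je_j$ for a convex combination of elements of $\mathcal E(x)$, and Lemma III.1 gives
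$$\sum_j\mu_j\,e_j^\top u=\frac{\|u\|^2}A\ge\frac A\nu=2\kappa W .$$
If $-v/\bar v$ occurs in this sum, the speed is at its maximum and $v^\top u=0$, so that term vanishes. Therefore some critical $h$ has $e_h^\top u\ge2\kappa W$. Inequality (11) and Lemma III.3 give $\dot B\ge0$.

Requirement 1 of Problem 1 holds by construction, and requirement 2 is Lemma III.2(a). ∎

Exact safety cannot in general be obtained with a continuous feedback. The two constraints $\pm(q-r(t))\ge0$ force $u=\ddot r$, which may jump. Any positive tolerance removes this obstruction. Following [1] in treating the barrier gain as a decision variable, fix $\alpha_0>0$ and a continuous $u_{\rm nom}$, and consider
$$\begin{aligned}(u^*(x),\alpha^*(x))=\arg\min_{u,\alpha}\ &\|u-u_{\rm nom}(x)\|^2+\alpha^2\\ \text{s.t. }\ &\|u\|\le2\sqrt\nu\,\kappa W,\qquad\alpha\ge\alpha_0,\\ &\Phi_h(x,u)+\alpha(B_h(x)+\delta)\ge0\quad\forall h\in\mathcal H,\\ &-v^\top u+\alpha(\bar v-\|v\|)\ge0 .\end{aligned} \tag{13}$$
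The input bound in (13) is smaller than $A$ and does not depend on $\delta$.

**Theorem III.5** *(Continuous Safe Controller).* Let Assumptions 1 and 2 hold and let $0<\delta\le\bar\delta$. On a neighborhood of $\mathcal C^s_\delta$, program (13) has a unique solution, which is continuous in $x$. Every closed-loop solution starting in $\mathcal C^s_\delta$ remains there for all future time. In particular, $p(t,q(t))\le\delta$. •

*Proof.* We first find a strictly feasible point at each $x\in\mathcal C^s_\delta$. If $B(x)=-\delta$, take $\mathcal E(x)$ from Lemma III.1. If $B(x)>-\delta$, let $\mathcal E(x)=\{-v/\bar v\}$ when $\|v\|=\bar v$, and let it be empty otherwise. Put
$$u_0=\tfrac32\kappa W\,y(x)/\|y(x)\|^2,$$
or $u_0=0$ if $\mathcal E(x)$ is empty. By (10), $\|u_0\|<2\sqrt\nu\,\kappa W$ and $e^\top u_0\ge\frac32\kappa W$ for all $e\in\mathcal E(x)$.

Every $h$ with $B_h=-\delta$ satisfies $\Phi_h(x,u_0)\ge\epsilon>0$. This follows from (11) if $h$ is critical, and from $\Phi_h=\dot h\ge\epsilon$ if $s_h=0$. On the compact set of $h$ with $\Phi_h(x,u_0)\le\epsilon/2$, the quantity $B_h+\delta$ is thus bounded away from zero. Also, $-v^\top u_0>0$ if $\|v\|=\bar v$. For large $\alpha$, the pair $(u_0,\alpha)$ satisfies all constraints strictly.

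The minimum over $\mathcal H$ of the barrier constraints is continuous in $(x,u,\alpha)$ and concave in $(u,\alpha)$. Strict feasibility therefore persists near $x$, and the strongly convex objective has a unique, locally bounded minimizer. A limit of minimizers is feasible and costs no more than any strictly feasible point. Such points are dense in the feasible set, so the limit is the minimizer. This proves continuity.

Along a closed-loop solution, the last constraint gives $v^\top u<0$ if $\|v\|>\bar v$, so the speed bound persists. Wherever $B<-\delta$, Lemma III.3 gives $\dot B\ge-\alpha^*(B+\delta)>0$ almost everywhere. The solution thus stays in the closed set $\mathcal C^s_\delta$. It cannot escape in finite time because its velocity is bounded. ∎

## IV. Determining When a Bounded Input Suffices

In this section, we restate the result without reference to constraint functions and then examine what can be improved.

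Let $\theta\in\mathbb R^{n'}$ be the configuration of the environment, and let $\mathcal K\subsetneq\mathbb R^n\times\mathbb R^{n'}$ be the nonempty closed set of admissible pairs $(q,\theta)$. Write
$$\mathcal K(\theta)=\{q\mid(q,\theta)\in\mathcal K\},\qquad\Theta=\{\theta\mid\mathcal K(\theta)\neq\emptyset\}.$$
Given $V,a>0$, a motion of the environment is *admissible* if $\theta(t)\in\Theta$, $\|\dot\theta\|\le V$, and $\dot\theta$ is $a$-Lipschitz. We call $\mathcal K$ *kinematically safe* with gain $\Lambda$ if
$$d_{\rm H}(\mathcal K(\theta),\mathcal K(\theta'))\le\Lambda\|\theta-\theta'\|\quad\text{for all }\theta,\theta'\in\Theta .$$

The *reach* of $\mathcal K$ is the supremum of the radii within which every point has a unique nearest point in $\mathcal K$. Closed convex sets have infinite reach, and compact domains with $C^2$ boundary have positive reach. We use the following fact [16, Thm. 4.8]. Suppose the reach exceeds $\rho$, and $z_0$ has nearest point $\pi\in\mathcal K$ at distance $D\in(0,\rho)$. Then $\pi+\rho(z_0-\pi)/D$ is at distance $\rho$ from $\mathcal K$.

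We describe the exterior of a ball of radius $\rho$ by $\chi\ge0$, where
$$\chi(y)=\rho\big(1-e^{(1-\|y\|^2/\rho^2)/2}\big).$$
This function is bounded, and direct computation gives
$$\|\nabla\chi\|\le1,\qquad\|\nabla^2\chi\|\le\frac2\rho,\qquad-\chi(y)\ge\frac{\rho-\|y\|}2\ \text{ for }\|y\|\le\rho. \tag{14}$$

**Theorem IV.1** *(Kinematic and Dynamic Safety).*

(a) Let $\mathcal K$ have reach greater than $\rho>0$ and be kinematically safe with gain $\Lambda$. There is a feedback depending only on $(q,v,\theta,\dot\theta)$, with
$$\|u\|\le Cn^2(1+\Lambda)\Big(a+n^2(1+\Lambda)^2\,\frac{V^2}\rho\Big)$$
for an absolute constant $C$, whose Krasovskii solutions keep $(q,\theta)\in\mathcal K$ under every admissible motion. This holds from every configuration in $\mathcal K$, with an initial velocity that depends only on $(q,\theta,\dot\theta)$ and can be taken to be zero if $\dot\theta=0$.

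(b) Conversely, let $\Theta$ be convex. Suppose that from every configuration in $\mathcal K$ with $v=0$ and $\dot\theta=0$, each admissible motion can be answered by a trajectory that stays in $\mathcal K$ with $\|u\|\le A_0$. Then $\mathcal K$ is kinematically safe with gain $2A_0/a$. •

*Proof.* (a) For each $z$ with $\operatorname{dist}(z,\mathcal K)\ge\rho$, define
$$h_z(t,q)=\chi\big((q,\theta(t))-z\big).$$
By (14), Assumption 1 holds with the given $V$, $w=a+2V^2/\rho$, and $L=2/\rho$. The present triples depend only on $(q,\theta,\dot\theta)$.

Let $D=\operatorname{dist}((q,\theta(t)),\mathcal K)$. If $D=0$, then $p=0$. If $0<D<\rho$, the fact quoted above provides an index $z$ at distance $\rho-D$ from $(q,\theta(t))$, so $p\ge D/2$. If $D\ge\rho$, the index $z=(q,\theta(t))$ gives $p\ge\rho/2$. Thus $\mathcal C(t)=\mathcal K(\theta(t))$, and $D\le2p$ whenever $p\le\rho/4$.

For a nearest point $(q',\theta')\in\mathcal K$,
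$$\operatorname{dist}(q,\mathcal K(\theta(t)))\le\|q-q'\|+\Lambda\|\theta(t)-\theta'\|\le(1+\Lambda)D .$$
Assumption 2 therefore holds with $H=2(1+\Lambda)$ and $\bar p=\rho/4$. Apply Theorem III.4 with equality in (4). If $\dot\theta=0$ and $v=0$ at a configuration in $\mathcal K$, then $B=\min_hh\ge0$, so this state lies in $\mathcal C^s_0$.

(b) Take $\theta,\theta'\in\Theta$ at distance $D\le V^2/a$, and $q\in\mathcal K(\theta)$. By accelerating and then braking along the segment, the environment moves admissibly from rest at $\theta$ to rest at $\theta'$ in time $2\sqrt{D/a}$. The robot meanwhile travels at most $2A_0D/a$ and ends in $\mathcal K(\theta')$. Exchanging $\theta$ and $\theta'$, and subdividing longer segments, completes the proof. ∎

The bound in (a) does not involve the dimension of the environment, but it does involve $n$. The next result shows that this is unavoidable and is caused by the lack of preview. A *strategy* assigns a trajectory of (1) to each environment. It is *nonanticipative* if environments whose constraint functions agree on $[0,t]$ receive trajectories that agree on $[0,t]$. It may use memory and choose its own initial state.

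**Theorem IV.2** *(Cost of Having No Preview).* Let $P\ge4$ be an integer and $n=8P^3$. There are finitely many environments satisfying Assumptions 1 and 2 with $L=0$, $w=7$, $H=1$, $\bar p=\infty$, and a common $V$, such that:

(a) each admits a safe trajectory with $\|u\|\le2$;

(b) every nonanticipative strategy that is safe in all of them has $\operatorname{ess\,sup}\|u\|\ge n^{1/6}/16$ in at least one. •

*Proof.* *Allowed sets.* Split $q$ into $P^2$ blocks $q^j\in\mathbb R^{8P}$, and let $\mathbf e_k$ be the standard basis of $\mathbb R^{8P}$. For $j=1,\dots,P^2$, put $\eta_j=2^{-j}$. Divide $[1,1+P]$ into $2^j$ periods with start times $t_{jm}=1+mP\eta_j$, where $0\le m<2^j$. Let
$$\varphi(s)=\frac{(s-1)(P-s)}P,\qquad\varphi_{jm}(t)=\eta_j^2\,\varphi\Big(\frac{t-t_{jm}}{\eta_j}\Big)_+ .$$
For each $j$ and $t$, at most one $\varphi_{jm}(t)$ is nonzero, and it is at most $P\eta_j^2/4$.

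An environment $\omega$ selects a coordinate $k(j,m)$ for each period of each block. Its allowed set $\mathcal C_\omega(t)$ is the product of the simplices
$$q^j\ge\sum_m\varphi_{jm}(t)\,\mathbf e_{k(j,m)},\qquad\mathbf 1^\top q^j\le P\eta_j^2 .$$
For a unit vector $y$ with blocks $y^j$, put $\mu_j=(\max_ky^j_k)_+$. The support function of $\mathcal C_\omega(t)$ is
$$\sigma_\omega(t,y)=\sum_j\Big(P\eta_j^2\mu_j-\sum_m\varphi_{jm}(t)\big(\mu_j-y^j_{k(j,m)}\big)\Big).$$
We have $0\le\mu_j-y^j_k\le\sqrt2\|y^j\|$, $\varphi''=-2/P$, and $\sum_j\|y^j\|\le P$. Each inner sum is the maximum of zero and finitely many concave quadratics. Hence $\sigma_\omega(\cdot,y)$ is the minimum of finitely many quadratics $Q$ with $0\le Q''\le3$.

Let $t_0=t_0(\omega,\omega')$ be the earliest start time at which the selections of $\omega$ and $\omega'$ differ, with $t_0=\infty$ if $\omega=\omega'$. At time $t_0+s$, block $j$ can differ only if $\eta_j<s$. Since $\varphi(r)\le r$ for $r\ge0$, its contributions then differ by at most $\sqrt2\|y^j\|\eta_js$. The Cauchy-Schwarz inequality and $\sum_{\eta_j<s}\eta_j^2\le\frac43s^2$ give
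$$|\sigma_\omega(t,y)-\sigma_{\omega'}(t,y)|\le2(t-t_0)_+^2. \tag{15}$$

*Constraints.* Index the constraints by $(y,\omega',Q)$, where $Q$ is one of the quadratics for $\sigma_{\omega'}(\cdot,y)$. In environment $\omega$, set
$$h(t,q)=Q(t)+2\big(t-t_0(\omega,\omega')\big)_+^2-y^\top q .$$
By (15), each $h$ is nonnegative on $\mathcal C_\omega(t)$. Those with $\omega'=\omega$ include all supporting half-spaces. Hence $p=\operatorname{dist}(q,\mathcal C_\omega(t))$ and $H=1$. Also, $0\le\partial_t^2h\le7$.

Choose $V$ larger than all $|\partial_th|$ on $[0,1+P]$, and cap $\partial_th$ at $V$ afterwards. The allowed set is constant by then, and a capped constraint increases in time, so these properties persist. On $[0,t]$, the constraints depend only on selections with start time less than $t$.

*Proof of (a).* Choose $\psi$ with values in $[0,P/4]$, equal to $P/4$ on $[0,P]$, zero outside $[-P,2P]$, and with $(1/P)$-Lipschitz derivative. Set
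$$q^j(t)=\sum_m\eta_j^2\,\psi\Big(\frac{t-t_{jm}}{\eta_j}\Big)\mathbf e_{k(j,m)} .$$
At most three terms are nonzero at once, so this trajectory is safe. At most two terms accelerate at once, so $\|\ddot q^j\|\le2/P$ and $\|\ddot q\|\le2$.

*Proof of (b).* Go through the start times in increasing order. At $t=t_{jm}$, select a smallest coordinate of $q^j(t)$. By nonanticipativity, this and later selections do not alter the trajectory on $[0,t]$.

Write $r$ for the selected coordinate and $\eta=\eta_j$. Safety gives
$$r(t-2\eta)\ge0,\qquad r(t)\le\eta^2/8,\qquad r(t+2\eta)\ge\eta^2\varphi(2)\ge\eta^2/2 .$$
Taking the second difference,
$$\frac{\eta^2}4\le\int_{-2\eta}^{2\eta}(2\eta-|s|)\,\ddot r(t+s)\,ds\le\Big(\frac{16\eta^3}3\int_{t-2\eta}^{t+2\eta}\ddot r^2\Big)^{1/2}.$$
The last integral is thus at least $3\eta/256$. The $2^j$ windows of block $j$ have disjoint interiors and lie in $[0,1+P]$. Summing over windows and blocks,
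$$(1+P)\operatorname{ess\,sup}\|u\|^2\ge3P^2/256 .$$
Therefore $\operatorname{ess\,sup}\|u\|\ge\sqrt P/11\ge n^{1/6}/16$. ∎

**Remark IV.3** *(Third Order Fails).* The convex set $\mathcal K=\{\max(\theta_1,\theta_2)\le q\le\min(\theta_3,\theta_4)\}$ is kinematically safe with gain $1$. For $0<\eta\le1$, consider on the time window $[-1,1]$ the motion
$$\theta(t)=\big(0,\ t^2-2\eta t-\eta^2,\ (t-\eta)^2,\ 2t^2\big).$$
It stays in $\Theta$, has zero jerk, and has speed and acceleration bounded independently of $\eta$. Safety forces $q(0)=\dot q(0)=q(\eta)=0$ and $q(-\eta)=2\eta^2$. Taylor's formula then gives $\sup|q^{(3)}|\ge6/\eta$. No uniform jerk bound suffices, even with preview. •

**Remark IV.4** *(The Reach Cannot Be Dropped).* The set $\mathcal K=\{|\theta|\le q\le|\theta|+\eta\}$ is a union of two polyhedra and is kinematically safe with gain $1$. When $\theta=t$ passes through zero, safety requires $q(\pm2\eta)\ge2\eta$ and $q(0)\le\eta$. Hence $\sup|\ddot q|\ge1/(2\eta)$, which no function of $n$, $\Lambda$, $V$, and $a$ can bound. •

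## V. Safe Control of Robots Among Moving Obstacles

Consider a robot whose body is a union of balls of radius $\rho$, such as an arm with capsule-shaped links. Let the centers $c_k(q)$ have first and second derivatives bounded by $D_1$ and $D_2$. Let the environment be any collection of points $z_j(t)$ with speed at most $V$ and acceleration at most $a$. These points may form obstacles of any shape, which may rotate and deform.

The constraints $h_{kj}(t,q)=\chi(c_k(q)-z_j(t))\ge0$ say that no obstacle penetrates the robot. By (14), they satisfy Assumption 1 with
$$w=a+4V^2/\rho,\qquad L=D_2+4D_1^2/\rho .$$
For a fully actuated robot of this kind, the error bound is the only hypothesis of Theorem III.4 left to check.

As an example where it holds, take a ball-shaped robot in a crowd of moving balls. Safety means $\|q-z_j(t)\|\ge\rho$ for all $j$, where $\rho$ now denotes the sum of the radii. Suppose $\|z_j(t)-z_k(t)\|\ge2\rho$ for $j\ne k$, so that each gap is at least as wide as the robot. If $q$ lies in one forbidden ball, a nearest point on its boundary is allowed. By (14), Assumption 2 holds with $H=2$ and $\bar p=\infty$.

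Theorem III.4 then keeps the robot safe forever, from every allowed position with a suitable initial velocity, using
$$\|u\|\le C\big(n^2a+n^4V^2/\rho\big)$$
for an absolute constant $C$. The bound is the same for any number of obstacles. It remains valid when a gap narrows to exactly the width of the robot, where two active constraints have opposite gradients.

## VI. Conclusions

For fully actuated second-order systems with uniformly smooth moving constraints, an error bound yields safety with bounded input, without preview and without losing positions. The reason is that the critical braking directions have almost nonnegative inner products, however narrow the free space becomes. Our numerical constants are large and have not been optimized. For $L=0$ and $\bar p=\infty$, the worst-case input needed for exact safety, in units of $Hw$, lies between orders $n^{1/6}$ and $n^2$. The true exponent remains open, as does the extension to underactuated systems.
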